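# SUPPORT FUNCTIONS AND THE LARGEST CLASSES WITH HIDDEN CONVEXITY IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear class of functions has the $k$-alternative if, whenever the maximum of $k$ members is nonnegative, so is some convex combination of them. This property governs the existence of support functions for $k$ objectives and the S-lemma with $k-1$ constraints. Consider classes of $C^{1,1}$ functions on $\mathbb R^d$ which contain the affine functions and the squared norm. For fixed $k\ge4$, we prove that the largest one with the $k$-alternative has dimension $d^2/(8m^2)+O(d^{3/2})$, where $m=\lceil (k-1)/4\rceil$. Quadratic functions of a quaternionic matrix attain the leading term. We also characterize the alternative by second-order conditions, for quadratic classes and for $C^2$ classes on compact connected submanifolds, in both cases containing the affine functions and the squared norm.

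**Key words:** Support function, strict local minimum, S-lemma, multiple eigenvalues, vector optimization.

**Mathematics Subject Classification:** 90C29, 90C46, 90C26, 15A18.

## 1. Introduction

Replacing several functions by one weighted sum is the basic step in multiplier rules, in Lagrangian duality and in the scalarization of multiobjective problems. Convexity justifies this step. It is natural to ask how far it can be justified without convexity.

The support functions of Hestenes [10], carried over to vector problems by Jiménez and Novo [11], give the question a local form. Chuong [5] derived second-order sufficient conditions from supports, and studied their existence under normal regularity assumptions. As we shall see, supports exist for all differentiable problems with $k$ objectives exactly when the linear functions on the contingent cone satisfy the alternative

$$\max_{1\le i\le k}f_i\ge0\quad\Longrightarrow\quad\text{some convex combination of } f_1,\dots,f_k\text{ is nonnegative}.\tag{$A_k$}$$

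Several nonconvex classes are known to satisfy $(A_k)$. Real quadratic functions do so for $k=2$, by results going back to Dines [6] and Yuan [21]; see the survey [17]. Complex and quaternionic Hermitian functions allow more objectives [1, 3]. Beck [2] treated any number of constraints by using quadratic functions of a matrix variable, and Wang and Kılınç-Karzan [19] developed this use of repeated blocks further. Topological sufficient conditions are due to Gutkin, Jonckheere and Karow [9] and to Chandrasekaran, Duff, Rodriguez and Shu [4]. These results leave open whether much larger classes, quadratic or not, have the same property.

The purpose of this paper is to answer that question to leading order for every $k$. We consider linear classes having one nondegenerate point with $d$ local coordinates, called an anchor (Definition 2.3). For fixed $k\ge4$, the largest dimension of such a class satisfying $(A_k)$ is

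$$\frac{d^2}{8\lceil (k-1)/4\rceil^2}+O(d^{3/2}).$$

Thus the quaternionic version of Beck's class is asymptotically optimal, and the leading constant changes only at every fourth value of $k$. The cases $k=2,3$ are easier (Remark 4.4).

The main step is to bound the dimension of a space of symmetric matrices whose least eigenvalue *always* has multiplicity at least $k-1$. Friedland and Loewy [8] studied the opposite problem, in which high multiplicity never occurs. Multiple eigenvalues need not come from repeated blocks, as Laffey's counterexample to Kippenhahn's conjecture shows [13], so representation theory does not settle our problem. We combine a trace inequality of the kind used by Welch [20] and by Lemmens and Seidel [14] with Dirac's theorem on subdivisions of $K_4$ [7]. The passage from functions to their Hessians at one point follows an idea of Kuiper [12].

Section 2 collects the definitions. Section 3 relates supports and the alternative to second-order conditions. Section 4 proves the dimension theorem. Sections 5 and 6 apply it to problems with set constraints and with inequality constraints.

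## 2. Preliminaries

We write $\Delta_k$ for the unit simplex in $\mathbb R^k$, $\lambda f$ for $\sum_i\lambda_if_i$, and $T(M,\bar x)$ for the contingent cone to $M\subset\mathbb R^n$ at $\bar x$. Symmetric matrices are identified with bilinear forms. The *index* of a form is its number of negative eigenvalues. A matrix is *scalar* if it is a multiple of the identity $I$, and *conformal* if it is a multiple of an orthogonal matrix.

For $f:\mathbb R^n\to\mathbb R^k$ we consider the problem

$$\mathbb R^k_+\text{-}\min f(x),\quad\text{subject to}\quad x\in M.$$

A point $\bar x\in M$ is a *local minimum* if no nearby $x\in M$ satisfies $f(x)-f(\bar x)\in-\mathbb R^k_+\setminus\{0\}$. It is a *strict local minimum of order 2*, written $\bar x\in\mathrm{strl}(2,f,M)$, if for some $c>0$ and all nearby $x\in M$,

$$\max_i\,(f_i(x)-f_i(\bar x))\ge c|x-\bar x|^2 .$$

**Definition 2.1** ([5, 11]). A *local support* for $f$ at $\bar x$ on $M$ is a pair $(\lambda,F)$, with $\lambda\in\mathbb R^k_+\setminus\{0\}$ and $F$ differentiable at $\bar x$, such that $F\le\lambda f$ on $M$ near $\bar x$, $F(\bar x)=\lambda f(\bar x)$ and $\nabla F(\bar x)=0$.

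One can take $F$ constant exactly when $\bar x$ locally minimizes the weighted sum $\lambda f$.

**Definition 2.2.** A *class* on a topological space $S$ is a linear space $V$ of real functions on $S$ containing the constants. It *satisfies* $(A_k)$ if, for all $f\in V^k$ with $\max_if_i\ge0$ on $S$, there is $\lambda\in\Delta_k$ with $\lambda f\ge0$ on $S$.

This property passes to subclasses and to smaller values of $k$.

**Definition 2.3.** A point $p\in S$ is an *anchor of dimension* $d\ge1$ for $V$ if the following hold.

(i) Some $x=(x_1,\dots,x_d)\in V^d$, with $x(p)=0$, maps a neighborhood of $p$ homeomorphically onto an open subset of $\mathbb R^d$.

(ii) In these coordinates every member of $V$ has a second-order Taylor expansion at $p$.

(iii) Some $\nu\in V$ has the expansion $\frac12|x|^2+o(|x|^2)$ and has a positive lower bound outside each neighborhood of $p$.

**Remark 2.4.** (i) Let $V$ be a finite dimensional class of $C^{1,1}$ functions on $\mathbb R^d$ containing the affine functions and $|x|^2$. By Rademacher's theorem, almost every point is an anchor.

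(ii) Let $V$ be the class of affine functions on a compact $C^2$ submanifold $S\subset\mathbb R^n$ of dimension $d\ge1$ without boundary. A point $p\in S$ farthest from the origin is an anchor, since $\langle p,p-y\rangle\ge\frac12|y-p|^2$ for $y\in S$.

**Definition 2.5.** A linear space $W$ of symmetric forms on $\mathbb R^d$ has *gap* $\delta$ if it contains a positive definite form and each member has index $0$ or index at least $\delta$. For $d\ge\delta$, we let $w(\delta,d)$ be the largest dimension of such a space.

After a linear change of variables, $I\in W$. Adding multiples of $I$ shows that gap $\delta$ is equivalent to each of the following conditions:

- the least eigenvalue of every member has multiplicity at least $\delta$;
- every singular positive semidefinite member has nullity at least $\delta$.

We denote by $\mathcal Q(W)$ the class of polynomials of degree at most two with Hessian in $W$.

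Two known results will be needed.

**Theorem 2.6** (Dirac [7]). *A simple graph with $a\ge1$ vertices which contains no subdivision of the complete graph $K_4$ has fewer than $2a$ edges.*

**Theorem 2.7** (Michael [15]). *Let $S$ be a compact manifold, $k\ge2$, and let $O\subset\Delta_k\times S$ be open. If every fiber $O_\lambda$ is nonempty and $(k-2)$-connected, then there is a continuous $\sigma:\Delta_k\to S$ with $\sigma(\lambda)\in O_\lambda$ for all $\lambda$.*

This is [15, Theorem 1.2] for the lower semicontinuous map $\lambda\mapsto\{\lambda\}\times O_\lambda$. Its values are closed in the completely metrizable space $O$. They are equi-locally contractible because $O$ is locally a product with a ball.

## 3. Support functions

We begin by turning a saddle point into a vector minimum.

**Lemma 3.1.** *Let $A$ have index $j$ and let $\varepsilon>0$. There are linear forms $\ell_0,\dots,\ell_j$ and $c>0$ such that, near $0$,*
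$$\tfrac12(A+\varepsilon I)(x,x)+\max_i\ell_i(x)\ge c|x|^2 .$$

*Proof.* Let $x_-$ be the projection of $x$ on the sum of the negative eigenspaces of $A$. If $j=0$, take $\ell_0=0$. Otherwise choose a simplex in that subspace containing its unit ball. The vertices define $j+1$ forms with $\max_i\ell_i(x)\ge|x_-|$. Near $0$ this dominates the negative part of $A(x,x)$, which is $O(|x_-|^2)$. □

**Proposition 3.2.** *Let $V$ satisfy $(A_k)$, $k\ge2$, and let $p$ be an anchor. If $f\in V$, $\nabla f(p)=0$ and $\nabla^2f(p)$ has index at most $k-2$, then $p$ is a global minimizer of $f$.*

*Proof.* Let $j$ be the index, and put $g=f-f(p)+\varepsilon\nu$. By Lemma 3.1, $\max_i(g+\ell_i(x))\ge0$ on a neighborhood of $p$. Outside that neighborhood, $\nu\ge\eta$ for some $\eta>0$. Since $j+2\le k$, some convex combination satisfies
$$\sum_{i=0}^j\lambda_i\,(g+\ell_i(x))+\lambda'(\nu-\eta)\ge0\quad\text{on }S.$$
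Evaluation at $p$ gives $\lambda'=0$. The left side then has a minimum at $p$, so $\sum_i\lambda_i\ell_i=0$. Hence $g\ge0$, and we let $\varepsilon\to0$. □

For quadratic classes this necessary condition is also sufficient. The proof uses a rank reduction in the spirit of [2, 16, 19], but needs no block structure.

**Theorem 3.3.** *Let $W$ be a linear space of symmetric forms on $\mathbb R^d$ containing $I$, and let $k\ge1$. The following are equivalent.*

*(i) $W$ has gap $k$.*

*(ii) $\mathcal Q(W)$ satisfies $(A_{k+1})$.*

*(iii) Whenever $f_1,\dots,f_k$ have second-order expansions at $\bar x$ with Hessians in $W$, and $\bar x\in\mathrm{strl}(2,f,\mathbb R^d)$, there is $\lambda\in\Delta_k$ with $\bar x\in\mathrm{strl}(2,\lambda f,\mathbb R^d)$.*

*Proof.* (i)⇒(ii). Define $q:\mathbb R^d\to W^*$ by $q(x)(A)=A(x,x)$, and let $C=\mathrm{conv}\{q(x):|x|=1\}$. We claim that for every extreme point $\zeta$ of $C$ there is a $k$-dimensional subspace $K$ with
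$$q(v)=|v|^2\zeta\quad\text{for all }v\in K.\tag{1}$$
If $\zeta$ is exposed, it is the unique minimizer on $C$ of some $A\in W$, and (1) holds on the lowest eigenspace of $A$. Every extreme point is a limit of exposed points [18, Theorem 18.6]. The claim follows by compactness of the Grassmannian.

Suppose that no convex combination of $f_0,\dots,f_k\in\mathcal Q(W)$ is nonnegative. We shall find a point at which all $f_i$ are negative. By separation, some finitely supported probability measure gives every $f_i$ a negative mean. The same holds for $g_i=f_i+\varepsilon|x|^2$ if $\varepsilon>0$ is small. Let $A_i(x,x)$ be the quadratic part of $g_i$. Expanding about the barycenter $x$ of the measure gives
$$g_i(x)+\sum_{l=1}^L\tau_l\,\zeta_l(A_i)<0,\qquad i=0,\dots,k,\tag{2}$$
with $\tau_l>0$ and $\zeta_l$ extreme in $C$. Among all systems of the form (2), choose one with $L$ least. If $L=0$ we are done.

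Otherwise let $K$ satisfy (1) for $\zeta_L$. For $(v,s)\in K\times\mathbb R$, replace $x$ by $x+v$ and $\tau_L$ by $\tau_L+s-|v|^2$. The left side of (2) changes by the linear form
$$\nabla g_i(x)v+s\,\zeta_L(A_i).$$
Any $k+1$ linear forms on a space of dimension $k+1$ are simultaneously nonpositive at some nonzero vector $(v,s)$. If $v\ne0$ or $s<0$, a positive multiple of this vector makes the new $\tau_L$ zero, contrary to the choice of $L$. Hence $v=0$ and $s>0$, so $\zeta_L(A_i)\le0$ for all $i$. The quadratic parts of all the $f_i$ are then negative definite on $K$, and distant points of $K$ have the required property.

(ii)⇒(iii). Take $\bar x=0$ and $f(0)=0$, and let $g_i$ be the second-order Taylor polynomial of $f_i$. For some $c,\eta>0$ we have $\max_i(g_i-c|x|^2)\ge0$ when $|x|^2\le\eta$. Apply $(A_{k+1})$ to these $k$ functions and $|x|^2-\eta$. Evaluation at $0$ shows that the last function has weight zero. Thus $\lambda g\ge c|x|^2$ for some $\lambda\in\Delta_k$.

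(iii)⇒(i). Suppose $A\in W$ has index $j$ with $1\le j<k$. Choose $\varepsilon>0$ so that $A+\varepsilon I$ has the same index. By Lemma 3.1, the objectives $\frac12(A+\varepsilon I)(x,x)+\ell_i(x)$, repeated if necessary, have a strict local minimum of order 2 at $0$. Every convex combination of them has Hessian $A+\varepsilon I$, which contradicts (iii). □

For $k\ge2$ and $d\ge k-1$, let $N(k,d)$ be the supremum of the dimensions of the classes which satisfy $(A_k)$ and have an anchor of dimension $d$.

**Corollary 3.4.** *We have $N(k,d)=d+1+w(k-1,d)$, and a quadratic class on $\mathbb R^d$ attains this value.*

*Proof.* Let $V$ be such a class and let $W$ be the space of its Hessians at the anchor. Subtracting linear functions of the coordinates, we see from Proposition 3.2 that $W$ has gap $k-1$. If the Taylor polynomial of $f\in V$ vanishes, the same proposition gives $f\ge0$ and $-f\ge0$. Hence $\dim V=d+1+\dim W$. Conversely, if $W\ni I$ has gap $k-1$, then $\mathcal Q(W)$ has the anchor $0$ and satisfies $(A_k)$ by Theorem 3.3. □

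On compact manifolds the index condition is sufficient for nonquadratic classes as well. The last step of the proof is related to [4], where a continuous choice of Lagrangian optimizers is assumed.

**Theorem 3.5.** *Let $S\subset\mathbb R^n$ be a compact connected smooth submanifold of positive dimension without boundary. Let $V\subset C^2(S)$ be a class containing the affine functions and $|x|^2$. For $k\ge2$ the following are equivalent.*

*(i) $V$ satisfies $(A_k)$.*

*(ii) For every $f\in V$, each critical point of index at most $k-2$ is a global minimizer.*

*(iii) For every $f\in V$, the set $\{f<0\}$ is empty or $(k-2)$-connected.*

*For $k\ge3$ they are also equivalent to:*

*(iv) No member of $V$ has a critical point with index in $\{1,\dots,k-2\}$.*

*Proof.* Every point is an anchor, so Proposition 3.2 gives (i)⇒(ii). Clearly (ii)⇒(iv).

Assume (ii), or assume (iv) with $k\ge3$. Let $C\subset\{f<0\}$ be nonempty and compact. By Sard's theorem, adding a suitable small linear function makes $f$ a Morse function. Adding a small positive multiple of $|x-p|^2$, for a global minimizer $p$, makes the global minimizer unique. The resulting Morse function belongs to $V$ and has exactly one critical point of index at most $k-2$. Under (iv), this holds because a Morse function on a compact connected manifold with no critical point of index one has only one local minimum.

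A smooth function $\tilde f$ which is sufficiently $C^2$-close to it has the same numbers of critical points of each index. If all perturbations are small, there is a regular value $c$ with
$$C\subset\{\tilde f\le c\}\subset\{f<0\}.$$
By Morse theory, the middle set has the homotopy type of a complex with one vertex and no other cell of dimension at most $k-2$. It is therefore $(k-2)$-connected. Since $C$ was arbitrary, (iii) follows.

Assume (iii), and suppose that no convex combination of $f_1,\dots,f_k$ is nonnegative. By compactness there is $\varepsilon>0$ such that all the sets $O_\lambda=\{\lambda f+\varepsilon<0\}$ are nonempty. Take $\sigma$ from Theorem 2.7 and put
$$C_i=\{\lambda\in\Delta_k:f_i(\sigma(\lambda))\le-\varepsilon\}.$$
These sets are closed, and each $\lambda$ belongs to some $C_i$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma they have a common point $\lambda$. All the $f_i$ are negative at $\sigma(\lambda)$, which proves (i). □

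**Example 3.6.** Let $W\ni I$ have gap $k\ge2$ on $\mathbb R^{d+1}$, and restrict $\mathcal Q(W)$ to the unit sphere. At a critical point, the Hessian of the Lagrangian belongs to $W$. Either it is positive semidefinite and the point is a global minimizer, or its restriction to the tangent space has index at least $k-1$. Hence the restricted class satisfies $(A_k)$. Its dimension is $d+1+\dim W$.

## 4. Dimension of the largest classes

**Theorem 4.1.** *Let $\delta\ge3$ and $m=\lceil\delta/4\rceil$. There is a constant $C_\delta$ such that, for all $d\ge4m$ and $s=\lfloor d/(4m)\rfloor$,*
$$s(2s-1)\ \le\ w(\delta,d)\ \le\ \frac{d^2}{8m^2}+C_\delta\,d^{3/2}.$$
*In particular, $w(\delta,d)=d^2/(8m^2)+O(d^{3/2})$ for fixed $\delta$.*

The upper bound rests on an estimate for forms of a special shape.

**Lemma 4.2.** *Let $\mathcal B_1,\dots,\mathcal B_a$ be linear spaces of real $n\times\mu$ matrices. Suppose that the space of forms*
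$$\sum_{j=1}^a\alpha_j|x_j|^2+2\sum_{j=1}^a\langle B_jx_j,y\rangle+\alpha|y|^2\qquad(\alpha_j,\alpha\in\mathbb R,\ B_j\in\mathcal B_j)\tag{3}$$
*on $(\mathbb R^\mu)^a\times\mathbb R^n$ has gap $\mu$. Put $\varphi=\gcd(\mu,4)$. Then $\dim\mathcal B_j\le n$ for every $j$, and*
$$\sum_{j=1}^a\dim\mathcal B_j\le\frac{\varphi}{\mu}\,an+24\mu^4a^2+5\mu^2n.$$

*Proof.* We may assume $n>0$.

*Step 1: identities.* Fix $j$ and matrices $B_i\in\mathcal B_i$. In (3) take $\alpha=1$ and $\alpha_i=1/t_i$ for $i\ne j$, with $t_i>0$ small. The form is positive definite on $\{x_j=0\}$. Its index is therefore that of the $\mu\times\mu$ Schur complement
$$\alpha_jI-B_j^{\top}\Big(I-\sum_{i\ne j}t_iB_iB_i^{\top}\Big)^{-1}B_j .$$
This index is $0$ or $\mu$ for every $\alpha_j$, so the second term is scalar. All its Taylor coefficients in the $t_i$ are then scalar. We use three of them.

(a) The matrix $B_j^{\top}B_j$ is scalar.

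(b) For $i\ne j$, the matrix $B_j^{\top}B_iB_i^{\top}B_j$ is scalar. That is, $B_i^{\top}B_j$ is conformal.

(c) For distinct $j_0,\dots,j_l$, the following sum over the permutations $\pi$ of $\{1,\dots,l\}$ is scalar:
$$\sum_\pi\,(B_{j_0}^{\top}B_{j_{\pi(1)}})(B_{j_{\pi(1)}}^{\top}B_{j_{\pi(2)}})\cdots(B_{j_{\pi(l)}}^{\top}B_{j_0}).$$

By (a), each nonzero $B\in\mathcal B_j$ is injective. Hence $B\mapsto Bv$ is injective on $\mathcal B_j$ for any $v\ne0$, and $h_j:=\dim\mathcal B_j\le n$.

*Step 2: few pairs interact strongly.* Put $R=12\mu^2a$. Call an ordered pair $(i,j)$, $i\ne j$, *rich* if, for all subspaces $\mathcal B'\subset\mathcal B_i$ and $\mathcal B''\subset\mathcal B_j$ of codimension at most $R$, some $B\in\mathcal B'$ satisfies
$$\dim(B^{\top}\mathcal B'')>\varphi.$$
Let $G$ be the graph on $\{1,\dots,a\}$ which joins $i$ and $j$ when $(i,j)$ or $(j,i)$ is rich. We claim that $G$ has fewer than $2a$ edges.

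By (b), $B^{\top}\mathcal B''$ is a linear space of conformal matrices. After multiplication by an orthogonal matrix, a nonzero space of this kind contains $I$. By polarization its traceless members are skew, and two of them anticommute if they are orthogonal for the trace product. Thus dimension at least 2 gives a complex structure on $\mathbb R^\mu$, and dimension at least 3 gives a quaternionic structure. So $G$ has no edges unless $4\mid\mu$.

Now let $\varphi=4$. By Theorem 2.6 it suffices to exclude a subdivision $\Gamma\subset G$ of $K_4$. Such a subdivision has at most $a+2\le2a$ edges. Orient each edge $e=(i,j)$ so that it is rich. Treating the edges one at a time, choose $B_e\in\mathcal B_i$ and a five-dimensional subspace $\mathcal A_e\subset\mathcal B_j$ such that:

- the map $B'\mapsto B_e^{\top}B'$ is injective on $\mathcal A_e$;
- the ranges of $B_e$ and of all members of $\mathcal A_e$ are orthogonal to all ranges chosen for earlier edges.

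The earlier ranges span at most $2a\cdot6\mu$ dimensions. The second requirement therefore imposes at most $R$ linear conditions on each space, and richness permits the choice.

Take any nonzero matrices $B'_e\in\mathcal A_e$, scaled so that $c_{ij}=B_e^{\top}B'_e$ is orthogonal, and put $c_{ji}=c_{ij}^{\top}$. For a cycle $j_0,\dots,j_l$ of $\Gamma$, consider its product
$$U=c_{j_0j_1}c_{j_1j_2}\cdots c_{j_lj_0}.$$
At each vertex $j$ of the cycle, let $B_j\in\mathcal B_j$ be the sum of the two matrices attached to $j$ by the two incident edges of the cycle. For distinct vertices $i,j$ of the cycle, $B_i^{\top}B_j$ equals $c_{ij}$ if they are consecutive and is zero otherwise. Only two terms survive in (c), so $U+U^{\top}$ is scalar. Consequently,
$$\text{a cycle product with zero trace is skew.}\tag{4}$$

Label the four branch vertices of $\Gamma$ by $0,1,2,3$. Let $u_{bc}$ be the product along the subdivided edge from $b$ to $c$, and put
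$$X=u_{01}u_{12}u_{20},\qquad Y=u_{02}u_{23}u_{30},\qquad Z=u_{03}u_{31}u_{10}.$$
Then $X,Y,Z,XY,YZ,ZX$ are cycle products, and $XYZ$ is orthogonally conjugate to one.

Fix all the $B'_e$ except one on each of the paths $12$, $23$ and $31$. Choose the remaining three, in this order, so that
$$\operatorname{tr}X=0;\qquad\operatorname{tr}Y=\operatorname{tr}XY=0;\qquad\operatorname{tr}Z=\operatorname{tr}YZ=\operatorname{tr}ZX=\operatorname{tr}XYZ=0.$$
Each choice imposes at most four homogeneous linear conditions on a five-dimensional space, so a nonzero solution exists. By (4), all seven matrices are skew. The first six show that $X,Y,Z$ anticommute pairwise. But then
$$(XYZ)^{\top}=-ZYX=XYZ,$$
which is impossible for a nonzero skew matrix. This proves the claim.

*Step 3: a trace inequality.* Give $\mathcal B_j$ the Euclidean norm defined by $B^{\top}B=\|B\|^2I$. Let $P_j=\sum BB^{\top}$, summed over an orthonormal basis of $\mathcal B_j$. This matrix does not depend on the basis. With $\|\cdot\|_F$ the Frobenius norm,
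$$\operatorname{tr}P_j=\mu h_j,\qquad\operatorname{tr}(P_iP_j)=\sum_{B,B'}\|B^{\top}B'\|_F^2,$$
where $B$ and $B'$ run through orthonormal bases of $\mathcal B_i$ and $\mathcal B_j$.

For $\|B\|=1$ we have $\|B^{\top}B'\|_F^2\le\mu\|B'\|^2$. Summing over an orthonormal basis of a subspace $\mathcal B''\subset\mathcal B_j$ therefore gives
$$\sum_{B'}\|B^{\top}B'\|_F^2\le\mu\dim(B^{\top}\mathcal B'')\le\mu^3.\tag{5}$$
In particular, $\operatorname{tr}(P_iP_j)\le\mu^3n$ for all $i,j$.

If $i\ne j$ and $(i,j)$ is not rich, use bases adapted to two subspaces for which the richness condition fails. At most $R$ vectors of each basis lie outside these subspaces, so (5) gives
$$\operatorname{tr}(P_iP_j)\le\varphi\mu h_i+2R\mu^3 .$$
By Step 2, at most $5a$ ordered pairs are diagonal or rich. Put $H=\sum_jh_j$ and $P=\sum_jP_j$. The inequality $(\operatorname{tr}P)^2\le n\operatorname{tr}(P^2)$ yields
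$$\mu^2H^2\le n\,\big(\varphi\mu aH+2R\mu^3a^2+5a\mu^3n\big),$$
that is,
$$H(\mu H-\varphi an)\le an\,(24\mu^4a^2+5\mu^2n).$$
If $H\le\varphi an/\mu$ there is nothing to prove. Otherwise $H\ge an/\mu$, and division by $\mu H$ gives the assertion. □

*Proof of Theorem 4.1. Lower bound.* Write $\mathbb R^d=(\mathbb H^s)^m\times\mathbb R^{d-4ms}$, where $\mathbb H$ denotes the quaternions. To a quaternionic Hermitian $s\times s$ matrix $A$ associate the form
$$\sum_{l=1}^m x_l^*Ax_l+\frac{\operatorname{tr}A}{s}\,|z|^2.\tag{6}$$
These forms make up a space of dimension $s(2s-1)$ containing $I$. If $A$ is positive semidefinite, so is (6). If $v^*Av<0$, then (6) is negative definite on $(v\mathbb H)^m\times\{0\}$, which has real dimension $4m\ge\delta$.

*A triangular decomposition.* Let $W$ have gap $\delta$. Put $E_0=\mathbb R^d$ and $W_0=W$. Suppose that $W_{j-1}$ is a space of forms on $E_{j-1}\ne\{0\}$ containing a positive definite form $I_j$.

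Among the nonzero kernels of positive semidefinite members of $W_{j-1}$, choose one, $K_j$, of least dimension $\mu_j$. Then $W_{j-1}$ has gap $\mu_j$. Write $E_{j-1}=K_j\oplus E_j$, and let $W_j$ consist of the members of $W_{j-1}$ whose kernel contains $K_j$. Regarded on $E_j$, this space contains a positive definite form. It still has gap $\mu_j$. The process ends with
$$\mathbb R^d=K_1\oplus\dots\oplus K_r,\qquad\delta\le\mu_1\le\dots\le\mu_r.$$
Give $K_j$ the inner product $I_j$, and put $n_j=\dim E_j$.

Every $A\in W_{j-1}$ is scalar on $K_j$. Indeed, let $A'\in W_j$ be positive definite on $E_j$. As $t\to\infty$, the form $A-\sigma I_j+tA'$ becomes positive definite on $E_j$, and its Schur complement on $K_j$ tends to $A|_{K_j}-\sigma I$. A value of $\sigma$ between two consecutive distinct eigenvalues of $A|_{K_j}$ would give an index strictly between $0$ and $\mu_j$.

Let $\mathcal C_j$ be the space of $K_j\times E_j$ blocks of those members of $W_{j-1}$ which vanish on $K_j\times K_j$. Put $g_j=\dim\mathcal C_j$. Then $\dim W_{j-1}=1+g_j+\dim W_j$. Hence
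$$\dim W=r+\sum_jg_j,\qquad\text{and also}\qquad\sum_j\mu_jn_j=\sum_{j<l}\mu_j\mu_l\le\frac{d^2}2.\tag{7}$$

*Reduction to Lemma 4.2.* Let $J=\{p+1,\dots,p+a\}$ be an interval on which $\mu_j$ has a constant value $\mu$. Write the points of $E_p$ as $((x_j)_{j\in J},y)$, with $x_j\in K_j$ and $y\in E_{p+a}$. Use a positive definite member of $W_{p+a}$ as $|y|^2$. Let $\mathcal B_j\subset\mathcal C_j$ consist of the blocks which vanish on $K_j\times K_l$ for $j<l\le p+a$. This is a space of $n_{p+a}\times\mu$ matrices, and
$$\dim\mathcal B_j\ge g_j-(a-1)\mu^2.\tag{8}$$

We check that the corresponding forms (3) have gap $\mu$. For $B_j\in\mathcal B_j$, choose $A_j\in W_{j-1}$ which vanishes on $K_j\times K_j$ and has the block $B_j$. Put $s_j=t^{3^{p+a-j}}$, and substitute $s_jx_j$ for $x_j$ in the form
$$\sum_{j\in J}\big(\alpha_js_j^{-2}I_j+s_j^{-1}A_j\big)+\alpha|y|^2\ \in W_p.$$
The forms $I_j$ and $A_j$ do not involve $x_l$ for $l<j$. As $t\to\infty$, we have $s_j\to\infty$ and $s_l^2/s_j\to0$ for $l>j$. The transformed form therefore tends to (3).

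Since $W_p$ has gap $\mu$, every nondegenerate form (3) has index $0$ or at least $\mu$. A degenerate one becomes nondegenerate, with the same index, after adding a small positive multiple of the identity. So Lemma 4.2 applies.

For $a=1$, the lemma and (8) give $g_j\le n_j$. For $a\le\sqrt d$ and $\mu<4m^2$, using $n_{p+a}\le n_j$, they give
$$\sum_{j\in J}g_j\le\frac{\gcd(\mu,4)}{\mu}\sum_{j\in J}n_j+O(d),\tag{9}$$
with a constant depending only on $\delta$.

*Summation.* Every integer $\mu\ge\delta$ satisfies
$$\frac{\gcd(\mu,4)}{\mu}\le\frac{\mu}{4m^2}.\tag{10}$$
Indeed, if $4\mid\mu$, then $\mu\ge4m$. If $\mu\equiv2\pmod4$, then $\mu\ge\max\{6,4m-2\}\ge3m$. If $\mu$ is odd, then $\mu\ge\max\{3,4m-3\}\ge2m$.

For indices with $\mu_j\ge4m^2$, we use $g_j\le n_j\le\mu_jn_j/(4m^2)$. The sequence $(\mu_j)$ is nondecreasing, so the remaining indices split into $O(\sqrt d)$ intervals of length at most $\sqrt d$ on which it is constant. Apply (9) and (10) to each interval. By (7),
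$$\dim W\le d+\frac1{4m^2}\sum_j\mu_jn_j+O(d^{3/2})\le\frac{d^2}{8m^2}+O(d^{3/2}).\qquad\square$$

**Corollary 4.3.** *For fixed $k\ge4$ and $d\to\infty$,*
$$N(k,d)=\frac{d^2}{8\lceil(k-1)/4\rceil^2}+O(d^{3/2}).$$
*Moreover, $N(k,d)$ is the largest dimension of a class of $C^{1,1}$ functions on $\mathbb R^d$ which contains the affine functions and $|x|^2$ and satisfies $(A_k)$.*

*Proof.* Combine Corollary 3.4 and Theorem 4.1. For the last statement, apply Remark 2.4(i) to each finite dimensional subclass containing the affine functions and $|x|^2$. □

**Remark 4.4.** (i) The estimate $g_j\le n_j$ alone gives $w(\delta,d)\le d^2/(2\delta)+d$. With the complex analogue of (6), this yields $N(3,d)=d^2/4+O(d)$. Clearly $N(2,d)=(d+1)(d+2)/2$. By Theorem 4.1, this simple count has the correct leading term only for $\delta=1,2,4$.

(ii) The optimality of (6) is only asymptotic. The forms $\alpha|x|^2+2\langle cx,y\rangle+\beta|y|^2$, with $c,x,y$ octonions, make up a space of dimension 10 with gap 8 on $\mathbb R^{16}$, whereas (6) gives dimension 6. We determine neither the exact value of $w(\delta,d)$ nor the true order of the error term.

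**Remark 4.5.** Theorem 4.1 also applies to tight submanifolds. Let $S^d\subset\mathbb R^n$ be compact, connected, smooth and contained in no hyperplane. Suppose that it is tight over some field, so that each Morse height function has exactly $b_j$ critical points of index $j$, where $b_j$ is the Betti number. Kuiper [12] showed that the second fundamental forms at a nondegenerate extreme point make up a space of dimension $n-d$. If $b_1=\dots=b_{\delta-1}=0$, this space has gap $\delta$, because a nondegenerate critical point persists under perturbation. For fixed $\delta\ge3$ it follows that $n\le d^2/(8\lceil\delta/4\rceil^2)+O(d^{3/2})$.

## 5. Problem with set constraints

We say that $M\subset\mathbb R^n$ is *$k$-supported* at $\bar x\in M$ if every $f:\mathbb R^n\to\mathbb R^k$ which is differentiable at $\bar x$ and has a local minimum there on $M$ admits a local support.

**Proposition 5.1.** *The set $M$ is $k$-supported at $\bar x$ if and only if the linear functions satisfy the alternative $(A_k)$ on $T=T(M,\bar x)$.*

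*Proof.* Take $\bar x=0$. Assume the alternative, and let $0$ be a local minimum of $f$, with $f(0)=0$. Then $\max_i\nabla f_i(0)v\ge0$ for $v\in T$, so $\lambda\nabla f(0)\ge0$ on $T$ for some $\lambda\in\Delta_k$. Put $F=\min\{0,\lambda f\}$ on $M$ and $F=0$ elsewhere. The definition of $T$ gives $F(x)=o(|x|)$. Hence $(\lambda,F)$ is a support.

Conversely, let $\ell_1,\dots,\ell_k$ be linear, with $\max_i\ell_i\ge0$ on $T$. Put $\omega=\max\{0,-\max_i\ell_i\}$ on $M$ and $\omega=0$ elsewhere. Again $\omega(x)=o(|x|)$. The objectives $f_i=\ell_i+\omega+|x|^2$ satisfy $0\in\mathrm{strl}(2,f,M)$. A support $(\lambda,F)$ for $f$ gives $\lambda\ell\ge0$ on $T$. □

Thus a convex contingent cone always gives supports. The next theorem measures how far a nonconvex one can spread.

**Theorem 5.2.** *Let $k\ge2$ and $d\ge k-1$. Suppose that $T(M,\bar x)$ is generated by a compact set $S$ lying in a hyperplane which misses the origin. Suppose also that the affine functions on $S$ have an anchor of dimension $d$; this holds if $S$ is a $C^2$ submanifold of dimension $d$ without boundary. If $M$ is $k$-supported at $\bar x$, then*
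$$\dim\operatorname{span}T(M,\bar x)\le N(k,d).$$
*For each $k$ and $d$, some closed cone $M$ satisfies the anchor hypothesis, is $k$-supported at $0$, and gives equality.*

*Proof.* The linear functions on $T(M,\bar x)$ correspond to the affine functions on $S$. The inequality therefore follows from Proposition 5.1.

For equality, take $W\ni I$ with gap $k-1$ and largest dimension. Let $M$ be the closure of the union of the rays through the points $(1,x,q(x))$, with $q$ as in the proof of Theorem 3.3. Then $T(M,0)=M$. The linear functions on $M$ correspond to $\mathcal Q(W)$, so they satisfy $(A_k)$, and $M$ spans a space of dimension $N(k,d)$. The functional corresponding to $1+|x|^2$ cuts out a compact base. On this base the point $x=0$ is an anchor, with coordinates $x/(1+|x|^2)$ and $\nu=\frac12|x|^2/(1+|x|^2)$. □

**Remark 5.3.** The base of this extremal cone may be singular. Example 3.6 gives cones with a smooth base of dimension $d$ and a span of dimension $d+1+w(k,d+1)$. For $k\ge4$ and $k\not\equiv1\pmod4$, the leading term of the bound is therefore sharp for smooth bases as well. We do not claim this for $k\equiv1\pmod 4$.

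## 6. Problem with inequality constraints

We say that a class $V$ on $S$ *has the S-lemma with $p$ constraints* if the following holds for all $f,g_1,\dots,g_p\in V$. If all the $g_i$ are negative at some common point, and $f\ge0$ wherever all $g_i\le0$, then $f+\beta g\ge0$ on $S$ for some $\beta\in\mathbb R^p_+$. Since $V$ contains the constants, this is strong Lagrangian duality under Slater's condition.

**Theorem 6.1.** *Let $p\ge1$. A class has the S-lemma with $p$ constraints if and only if it satisfies $(A_{p+1})$. Consequently:*

*(i) For $W\ni I$, the class $\mathcal Q(W)$ has this property if and only if the least eigenvalue of every member of $W$ has multiplicity at least $p$.*

*(ii) For fixed $p\ge3$, the largest class with this property and with an anchor of dimension $d$ has dimension $d^2/(8\lceil p/4\rceil^2)+O(d^{3/2})$.*

*Proof.* Assume $(A_{p+1})$, and let $f,g$ be as above. Then $\max\{f,g_1,\dots,g_p\}\ge0$, so some convex combination is nonnegative. Slater's condition forces the weight of $f$ to be positive, and we divide by it.

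Conversely, assume the S-lemma with $p$ constraints. It also holds with fewer constraints, since $-1\in V$. Let $\max_{i\le p+1}f_i\ge0$, and let $j$ be least with $\max_{i\le j}f_i\ge0$. The case $j=1$ is trivial. Otherwise, for small $\varepsilon>0$, the constraints $f_i+\varepsilon\le0$, $i<j$, satisfy Slater's condition and imply $f_j\ge0$. Hence some convex combination of $f_1,\dots,f_j$ is at least $-\varepsilon$. Let $\varepsilon\to0$ and use the compactness of the simplex.

Statements (i) and (ii) now follow from Theorem 3.3 and Corollary 4.3. □

**Example 6.2.** Beck's class [2] consists of the functions $\operatorname{tr}(X^{\top}AX)+2\operatorname{tr}(B^{\top}X)+c$ of a real matrix $X$ with $p$ columns. In $d$ real variables it has dimension $d^2/(2p^2)+O(d)$. When $4\mid p$, the class built on (6) has the S-lemma with the same number of constraints, and its dimension is $2d^2/p^2+O(d)$. By Theorem 6.1, no class with an anchor of dimension $d$, quadratic or not, improves this leading term.
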